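# WHEN IS LEARNING A RANDOM RELU NETWORK TRACTABLE? A SHARP THRESHOLD AT 2.085 NEURONS PER DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sum of ReLUs can be learned as a function in polynomial time under Gaussian inputs. Recovering its weights also requires orienting each hidden hyperplane, which is NP-hard in the worst case. We locate the boundary of tractability for typical networks, with $k\sim\alpha d$ independent Gaussian weights in $\mathbb R^d$ and noisy labels. Polynomially many samples determine the weights for every $\alpha$. For $\alpha<\alpha_\star\approx2.085$, they can be recovered in polynomial time. For $\alpha>\alpha_\star$, efficient recovery would break the spectral threshold of a spiked covariance model, for which we prove a low-degree lower bound up to linear degree. If that threshold cannot be broken, the fraction of neurons that can be found efficiently drops at $\alpha_\star$ from one to about $0.89$.

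The lower bound follows from a general average-case reduction. For linear regression with Gaussian design, any bounded i.i.d. prior and any noise level that is at least inverse polynomial, an algorithm that beats approximate message passing yields a test below the spectral threshold. The reduction applies to arbitrary algorithms, has quasi-polynomial overhead, and loses nothing in the threshold constant.

## 1 INTRODUCTION

Consider the planted network

$$f_W(x)=\sum_{\ell=1}^k\mathrm{ReLU}(w_\ell^\top x)=\frac12\sum_{\ell=1}^k|w_\ell^\top x|+\frac12\Big(\sum_{\ell=1}^k w_\ell\Big)^{\!\top}x,\qquad x\sim\mathcal N(0,I_d).\tag{1}$$

Learning this function is now known to take polynomial time (Diakonikolas et al., 2026; Zheng, 2026). Learning its weights is a different problem. The even part of (1) determines each weight only up to sign, and all $k$ signs must be read from the single vector $\sum_\ell w_\ell$.

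Anonymous (2027) isolated this *orientation* step. That paper proves it NP-hard for specially constructed networks. It also solves it by a convex program under *positive independence*, meaning that the weights lie in a common half-space with margin. These results leave most random networks unclassified. Gaussian weights with $k/d\to\alpha>2$ lie in no common half-space with high probability (Wendel, 1962), and worst-case hardness says nothing about them. We therefore ask:

> *How wide can a random planted ReLU network be before its weights can no longer be recovered efficiently?*

The answer is a constant multiple of the dimension. With $g\sim\mathcal N(0,1)$, put

$$\frac1{\alpha_\star}=\sup_{\gamma>0}\ \gamma\big(1-\mathbb E\tanh(\gamma+\sqrt\gamma\,g)\big),\qquad \alpha_\star\approx 2.085.\tag{2}$$

Our contributions are the following.

- **Hardness above the threshold.** For every $\alpha>\alpha_\star$, efficient weight recovery would detect a spike in a covariance matrix below the spectral threshold (Theorem 3.7). The reduction is unconditional. Hardness follows under Conjecture 3.3, which we support with a low-degree lower bound.

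- **Optimality of message passing among all efficient algorithms.** Orientation is a linear regression problem with a binary signal. Approximate message passing (AMP) has long been conjectured to be optimal for regression with an i.i.d. prior. We derive this from Conjecture 3.3 for every bounded prior (Theorem 3.6). To our knowledge, this is the first reduction that reaches the exact AMP threshold of this model.

- **Recovery below the threshold.** For every $\alpha<\alpha_\star$, the weights can be recovered in polynomial time (Theorem 4.1). This part combines known tools. It shows that the lower bound is sharp and that tractability extends beyond positive independence.

Spectral thresholds and AMP thresholds are usually treated as separate barriers. The first is a linear instability and can be located by a second-moment calculation. The second is the disappearance of a fixed point of a nonlinear recursion, at which algorithms already know a great deal about the signal. We show that what remains unknown at that fixed point is a spike below its spectral threshold.

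## 2 IDENTIFIABILITY

**Assumption 2.1 (Random network).** *The weights are independent $\mathcal N(0,I_d/d)$ vectors and $k/d\to\alpha\in(0,\infty)$. The learner sees independent samples $(x,f_W(x)+\tau g)$ with $g\sim\mathcal N(0,1)$, where $d^{-C}\le\tau\le1$ for some constant $C$.*

A learner outputs $k$ vectors. It *$\varepsilon$-recovers* $W$ if, after a permutation, each is within $\varepsilon$ of the corresponding weight. It *finds* $w_\ell$ if some output is within $1/4$ of $w_\ell$.

"With high probability" (w.h.p.) means with probability tending to one. Algorithms are randomized and use real arithmetic. Gaussian draws and evaluations of the fixed scalar functions defined below have unit cost.

**Proposition 2.2 (Statistical recovery).** *For every $\alpha$, there is a learner that w.h.p. $\varepsilon$-recovers $W$ from $\mathrm{poly}(d,1/\varepsilon)$ samples in time $2^k\,\mathrm{poly}(d,1/\varepsilon)$.*

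Any threshold in $\alpha$ is therefore computational. The only expensive step of this learner is the search over signs.

## 3 HARDNESS OF LEARNING ABOVE THE THRESHOLD

Let $\pi$ be a distribution of bounded support, mean zero and positive variance. For $S\sim\pi$ and an independent Brownian motion $\mathsf W$, set $H(\gamma)=\gamma S+\mathsf W(\gamma)$. Let $\mu(\gamma,h)$ and $V(\gamma,h)$ be the mean and variance of $S$ given $H(\gamma)=h$. Define

$$\mathrm{mmse}(\gamma)=\mathbb E\,V(\gamma,H(\gamma)),\qquad q(\gamma)=\mathbb E\,V(\gamma,H(\gamma))^2.$$

Throughout, the noise levels satisfy $\sigma_k\to\sigma\in[0,\infty)$ and $\sigma_k\ge k^{-C}$ for some constant $C$.

**Definition 3.1 (Regression model).** *The signal $s\in\mathbb R^k$ has i.i.d. entries from $\pi$. We observe $A\in\mathbb R^{d\times k}$ and $b=As+\sigma_k\sqrt k\,\xi$. The entries of $A$ and $\xi$ are independent standard Gaussians, independent of $s$, and $d/k\to\delta\in(0,\infty)$.*

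Define

$$\gamma_\delta=\inf\{\gamma>0:\ \gamma\,(\sigma^2+\mathrm{mmse}(\gamma))>\delta\},\qquad \inf\emptyset=\infty.\tag{3}$$

After $t$ iterations, AMP has mean squared error $\mathrm{mmse}(\gamma_t)$, where $\gamma_0=0$ and $\gamma_{t+1}=\delta/(\sigma^2+\mathrm{mmse}(\gamma_t))$ (Bayati & Montanari, 2011). This sequence tends to $\gamma_\delta$ unless $\delta$ is the value at a local maximum of the function in (3). There are at most countably many such $\delta$.

Our hardness assumption concerns a testing problem in which the spike has conditional mean zero.

**Definition 3.2 (Spiked model).** *Fix $\gamma\ge0$ and $\delta'>0$. Draw $k$ independent copies $(s_\ell,h_\ell)$ of $(S,H(\gamma))$, and let $\zeta_\ell=s_\ell-\mu(\gamma,h_\ell)$. We observe $h$ and a matrix $B$ with $\lfloor\delta'k\rfloor$ rows. Given $(s,h)$, the rows are independent with law*

$$\text{null: }\ \mathcal N(0,I_k),\qquad\qquad\text{planted: }\ \mathcal N\Big(0,\ I_k-\frac{\zeta\zeta^\top}{\|\zeta\|^2+\sigma_k^2k}\Big).$$

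*The spectral parameter of the model is $\Lambda=\delta'q(\gamma)/(\sigma^2+\mathrm{mmse}(\gamma))^2$.*

For $\gamma=0$ and $\sigma>0$ this is the negatively spiked Wishart model. In that case $\Lambda=1$ is the classical threshold for an outlying sample eigenvalue (Baik et al., 2005; Baik & Silverstein, 2006).

**Conjecture 3.3 (Spectral barrier).** *If $\Lambda<1$, no test running in time $\exp((\log k)^{O(1)})$ distinguishes the two laws with both error probabilities tending to zero.*

For the Wishart model, the standard prediction is that nearly exponential time is needed (Bandeira et al., 2020; Kunisky et al., 2019). Conjecture 3.3 extends that setting in two ways. The coordinates of the spike have known but different distributions, and the noise may vanish polynomially. Only the first extension is needed for regression at constant noise. Both are needed for networks. The usual evidence for the prediction covers both.

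**Proposition 3.4 (Low-degree bound).** *If $\Lambda<1$, there are $c,C>0$ such that, for all large $k$,*

$$\mathbb E_{\rm planted}[F]\le C\,\big(\mathbb E_{\rm null}[F^2]\big)^{1/2}$$

*for every polynomial $F$ of degree at most $ck$ in $B$, with coefficients depending arbitrarily on $h$.*

This is evidence for the conjecture and does not prove it. In particular, the lower bound on $\sigma_k$ matters: lattice reduction solves discrete problems of this kind at exponentially small noise (Gamarnik & Zadik, 2018; Zadik et al., 2022).

Our main technical result converts a spiked instance into a short list that contains a regression instance with the same signal.

**Theorem 3.5 (Simulation).** *Fix a regression model with $\gamma_\delta<\infty$, and let $\varepsilon>0$. There is a spiked model with the same $\pi$ and $\sigma_k$, with parameters $\gamma^*\in[\gamma_\delta,\gamma_\delta+\varepsilon]$ and $\delta'>\delta$, and with $\Lambda<1$, for which the following holds.*

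*An algorithm reads $h$ and the first $d$ rows of $B$, runs in time $\exp(O(\log^3k))$, and outputs a list of pairs $(A_i,b_i)$. Under the planted law there is a random index $\iota$ such that the law of $(s,A_\iota,b_\iota)$ is within total variation distance $o(1)$ of the regression model.*

Write $\Phi$ for the standard Gaussian distribution function.

**Theorem 3.6 (Optimality of message passing).** *Fix a regression model with $\gamma_\delta<\infty$, and let $\varepsilon>0$. Suppose that an estimator $\hat s(A,b)$ runs in time $\mathcal T$ and has one of the following guarantees with probability $P_k$:*

1. *$\|\hat s-s\|^2\le k\,(\mathrm{mmse}(\gamma_\delta)-\varepsilon)$.*
2. *$\pi$ is uniform on $\{\pm1\}$, $\hat s\in[-1,1]^k$, and $\langle\hat s,s\rangle\ge k\,(2\Phi(\sqrt{\gamma_\delta})-1+\varepsilon)$.*

*Then some spiked model with $\Lambda<1$ has a test that runs in time $\mathcal T\exp(O(\log^3k))$, accepts the null law with probability $o(1)$, and accepts the planted law with probability at least $P_k-o(1)$.*

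*Under Conjecture 3.3, no quasi-polynomial-time estimator has either guarantee w.h.p.*

For networks, take $\pi$ uniform on $\{\pm1\}$, $\sigma=0$ and $\delta=1/\alpha$. Then $\mathrm{mmse}(\gamma)=1-\mathbb E\tanh(\gamma+\sqrt\gamma g)$, so $\gamma_{1/\alpha}$ is finite exactly when $\alpha>\alpha_\star$.

**Theorem 3.7 (Hardness for random networks).** *Assume Conjecture 3.3, and let $\alpha>\alpha_\star$ and $\varepsilon>0$. No learner using polynomially many samples and quasi-polynomial time w.h.p. finds a fraction $\Phi(\sqrt{\gamma_{1/\alpha}})+\varepsilon$ of the weights. In particular, no such learner w.h.p. $\frac14$-recovers $W$.*

Numerically, $\Phi(\sqrt{\gamma_{1/\alpha}})$ approaches about $0.89$ as $\alpha\downarrow\alpha_\star$.

## 4 TRACTABLE LEARNING BELOW THE THRESHOLD

The matching algorithm follows Anonymous (2027) in recovering the hyperplanes first and orienting them afterwards. It replaces the convex orientation program by message passing.

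> **Algorithm 1: Orientation by message passing**
>
> **Step 1. Unoriented recovery.** Decompose the eighth Hermite moment to obtain $\widehat U$, whose columns approximate the weights up to sign and order. Estimate $\hat b\approx2\,\mathbb E[yx]=\sum_\ell w_\ell$.
>
> **Step 2. Message passing.** Start from $\hat s^0=0$, $\rho^0=\hat b$ and $\gamma_0=0$. For a constant number of rounds, set $\gamma_{t+1}=1/(\alpha\,\mathrm{mmse}(\gamma_t))$ and
> $$\hat s^{t+1}=\tanh\big(\gamma_{t+1}(\hat s^t+\widehat U^\top\rho^t)\big),\qquad \rho^{t+1}=\hat b-\widehat U\hat s^{t+1}+\tfrac{\gamma_{t+1}}d\big(k-\|\hat s^{t+1}\|^2\big)\rho^t .$$
> Let $\bar s$ be the sign vector of the last iterate.
>
> **Step 3. Sparse clean-up.** Minimize $\|z\|_1$ subject to $\|\widehat U(\bar s+z)-\hat b\|\le1/d$. Output the columns of $\widehat U$ multiplied by $\mathrm{sign}(\bar s+z)$.

**Theorem 4.1 (Recovery below the threshold).** *If $\alpha<\alpha_\star$, Algorithm 1 w.h.p. $\varepsilon$-recovers $W$ with $\mathrm{poly}(d,1/\varepsilon)$ samples and time.*

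*For all but countably many $\alpha>\alpha_\star$ and every fixed $\varepsilon>0$, orienting the columns by $\bar s$ w.h.p. finds a fraction $\Phi(\sqrt{\gamma_{1/\alpha}})-\varepsilon$ of the weights.*

Theorems 3.7 and 4.1 thus agree on the threshold and on the best partial recovery above it.

## 5 RELATED WORK

**Planted ReLU Networks.** The closest work is Anonymous (2027). We take from it the separation into hyperplane recovery and orientation, and the use of (1) to simulate labels without knowing the signs. Its lower bound is worst-case and holds for noiseless labels. Ours is average-case, uses label noise, and rests on a different assumption. The learners of Diakonikolas et al. (2026) and Zheng (2026) approximate the function and do not identify the planted orientations.

**Binary Regression and Message Passing.** The box relaxation recovers a binary signal up to $k=2d$ (Mangasarian & Recht, 2011). The constant (2) is not new. It is the noiseless message-passing threshold from multiuser detection (Tanaka, 2002; Guo & Verdú, 2005). AMP is optimal among first-order methods with a bounded number of iterations (Celentano et al., 2020). For rank-one matrix estimation, it is optimal among polynomials of constant degree (Montanari & Wein, 2022). Those results are unconditional and restrict the algorithm, whereas Theorem 3.6 is a reduction and restricts only the running time.

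**Average-Case Reductions.** Reductions from planted clique and its variants typically locate thresholds up to logarithmic or larger factors (Berthet & Rigollet, 2013; Brennan & Bresler, 2020). Lattice-based reductions for signed sums of Gaussian vectors need a growing ratio $k/d$ (Vafa & Vaikuntanathan, 2025). Bandeira et al. (2020) introduced negative spikes as a source of sharp hardness for certification, and the proof of Proposition 3.4 follows theirs. Converting estimation to testing with held-out data is also a known device; see Ding et al. (2025).

**Gaussian Conditioning.** Exposing a Gaussian matrix along adaptive directions underlies the analysis of AMP (Bolthausen, 2014; Bayati & Montanari, 2011) and the simulation method of Lu (2021). Lemma B.2 is a version of this idea. Huang (2024) compares a random instance with a model planted at an AMP fixed point, for a different purpose. The new step here is to run the conditioning backwards, as an algorithm that does not know the signal.

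## 6 PROOF OVERVIEW AND KEY IDEAS

We describe the case $\sigma=0$. Noise is handled by adding one coordinate.

**Regression Is a Negative Spike Plus Side Information.** Rotate the equations so that $b$ has a single nonzero entry. All rows but the first are then Gaussian vectors orthogonal to $s$. The first row is essentially an observation of $s$ in Gaussian noise.

**Recentering Releases More Information.** That observation gives a posterior mean $m_1$. Rotate the remaining rows so that all but one are orthogonal to $m_1$, and hence to $s-m_1$. The exceptional row is another noisy observation of $s$, which gives a better mean $m_2$. If recentering lowers the mean squared error from $p_{t-1}$ to $p_t$, the released row has signal-to-noise ratio about $\delta(1/p_t-1/p_{t-1})$. These ratios telescope to the AMP recursion. At a stable fixed point they decay geometrically, at a rate equal to the spectral parameter $\Lambda$.

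**Running the Process Backwards.** The spiked instance supplies the bulk of the rows. Its side information $h$ is cut into $O(\log k)$ Brownian increments, from which we manufacture the exceptional rows. We cut according to the recursion for a slightly larger $\delta'$, so each increment carries slightly more signal than its row needs. Mixing in fresh noise at the correct angle then gives the row exactly the right law, and no error accumulates. The angles and $O(\log^2k)$ other scalars depend on $s$, and we enumerate them.

## REPRODUCIBILITY STATEMENT

The appendices contain all proofs. The values $2.085$ and $0.89$ are numerical evaluations of (2) and (3). No proof uses them.

## REFERENCES

Anonymous. When is learning a planted ReLU network tractable? Under review, ICLR 2027.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

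J. Baik and J. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*, 2006.

A. Bandeira, D. Kunisky, and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

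E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

J. Ding, Y. Hua, L. Slot, and D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. Preprint, 2025.

D. Gamarnik and I. Zadik. High dimensional linear regression using lattice basis reduction. *NeurIPS*, 2018.

D. Guo and S. Verdú. Randomly spread CDMA: asymptotics via statistical physics. *IEEE Trans. Inf. Theory*, 2005.

D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

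B. Huang. Capacity threshold for the Ising perceptron. *FOCS*, 2024.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. Preprint, 2019.

Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 2021.

O. Mangasarian and B. Recht. Probability of unique integer solution to a system of linear equations. *European J. Oper. Res.*, 2011.

A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. Preprint, 2022.

T. Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Trans. Inf. Theory*, 2002.

N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. *STOC*, 2025.

J. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

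I. Zadik, M. J. Song, A. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

## A PROOFS FOR IDENTIFIABILITY (PROPOSITION 2.2)

Write $\bar w_\ell=w_\ell/\|w_\ell\|$. By Gaussian concentration, w.h.p.

$$\|w_\ell\|=1+o(1),\qquad|\langle\bar w_\ell,\bar w_j\rangle|=O\big(\sqrt{\log d/d}\big)\qquad\text{for all }\ell\ne j.\tag{4}$$

**Lemma A.1 (Unoriented recovery).** *With $\mathrm{poly}(d,1/\eta)$ samples and time, one can w.h.p. compute $\widehat U$ and $\hat b$ such that $\|\widehat U-U\|_F\le\eta$ and $\|\hat b-Us\|\le\eta$. Here, after relabeling the weights, $U=W\,\mathrm{diag}(s)$ for some $s\in\{\pm1\}^k$.*

*Proof.* Let $\mathcal H_8$ be the eighth Hermite tensor. The eighth Hermite coefficient $c_8$ of ReLU is nonzero, and

$$2\,\mathbb E[yx]=\sum_\ell w_\ell,\qquad c_8^{-1}\,\mathbb E[y\,\mathcal H_8(x)]=\sum_\ell\|w_\ell\|\ \bar w_\ell^{\otimes3}\otimes\bar w_\ell^{\otimes3}\otimes\bar w_\ell^{\otimes2}.$$

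All entries of $yx$ and $y\mathcal H_8(x)$ have polynomial variance. Empirical means therefore give both expectations to any inverse-polynomial accuracy.

We use the robust decomposition theorem of Bhaskara et al. (2014, Theorem 2.3). It applies to a three-way tensor with bounded factors, two well-conditioned factor matrices of full column rank, and third factors that are pairwise far from parallel. Given the tensor to inverse-polynomial accuracy, it returns every rank-one term to a prescribed inverse-polynomial accuracy in polynomial time.

By (4), the Gram matrix of the $\bar w_\ell^{\otimes3}$ is within $O(k(\log d/d)^{3/2})=o(1)$ of the identity, and the $\bar w_\ell^{\otimes2}$ are pairwise nearly orthogonal. So the theorem applies. The Frobenius norm of a recovered term gives $\|w_\ell\|$. The top left singular vector of its $d\times d^7$ flattening gives $\pm\bar w_\ell$. Finally, $Us=\sum_\ell w_\ell$. ∎

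For nonempty $I\subseteq[k]$, the sum $\sum_{\ell\in I}w_\ell$ has law $\mathcal N(0,|I|\,I_d/d)$. Its norm is at most $t$ with probability at most $(\sqrt e\,t)^d$. By a union bound, w.h.p. every such sum has norm at least $2^{-\alpha-2}$.

Hence $\|Us'-Us\|\ge2^{-\alpha-1}$ for every sign vector $s'\ne s$. With $\eta=\min(\varepsilon,1/d)$, minimizing $\|\widehat Us'-\hat b\|$ over all sign vectors returns $s$. This proves Proposition 2.2. ∎

## B PROOF OF COMPUTATIONAL HARDNESS

Sections B.1–B.4 prove Theorem 3.5. Constants may depend on the fixed parameters, and every $o(1)$ is uniform in the index $t$.

We use four standard facts about the scalar channel.

- The posterior of $S$ given the path up to time $\gamma$ is proportional to $e^{H(\gamma)u-\gamma u^2/2}\,\pi(du)$. Thus $\mu(\gamma,H(\gamma))$ is a martingale.
- Given $H(\gamma)$, the earlier path is a Brownian bridge independent of $S$.
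- The partial derivatives of $\mu$ are posterior covariances of bounded variables, so $\mu$ is Lipschitz in $(\gamma,h)$. Also $\partial_h\mu=V>0$.
- $\mathrm{mmse}'=-q$ (Guo et al., 2011), and $q$ is continuous and positive.

### B.1 Step 1: A Schedule with Slack

Let $\mathsf g(\gamma)=\gamma(\sigma^2+\mathrm{mmse}(\gamma))$. By (3), there is $\gamma^+\le\gamma_\delta+\varepsilon$ with $\mathsf g(\gamma^+)>\delta$. By Sard's theorem, $\mathsf g$ has a regular value $\delta'\in(\delta,\mathsf g(\gamma^+))$. Let $\gamma^*$ be the smallest solution of $\mathsf g(\gamma)=\delta'$.

Then $\gamma_\delta\le\gamma^*\le\gamma^+$ and $\mathsf g'(\gamma^*)>0$. Since $\mathsf g'=\sigma^2+\mathrm{mmse}-\gamma q$, the spiked model with parameters $(\gamma^*,\delta')$ has

$$\Lambda=\frac{\gamma^*q(\gamma^*)}{\sigma^2+\mathrm{mmse}(\gamma^*)}\in(0,1).$$

Put $\Psi(\gamma)=\delta'/(\sigma^2+\mathrm{mmse}(\gamma))$. This function is increasing, exceeds $\gamma$ on $[0,\gamma^*)$, and satisfies $\Psi(\gamma^*)=\gamma^*$ and $\Psi'(\gamma^*)=\Lambda$. The sequence $\gamma_0=0$, $\gamma_{t+1}=\Psi(\gamma_t)$ therefore increases to $\gamma^*$. The ratio of consecutive increments tends to $\Lambda$.

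Let $T$ be the first index with $\gamma_T-\gamma_{T-1}\le(\log^3k)/k$. Then $T=O(\log k)$. **Redefine $\gamma_T=\gamma^*$**, which enlarges the last increment by at most a constant factor. Write

$$\epsilon_t=\gamma_t-\gamma_{t-1},\qquad p_t=\sigma^2+\mathrm{mmse}(\gamma_t),\qquad\kappa_t^2=p_{t-1}-p_t .$$

The $p_t$ are bounded above and below by positive constants, and $\kappa_t^2=\Theta(\epsilon_t)$. Hence

$$k\kappa_t^2\ge c\log^3k\quad(1\le t\le T),\qquad k\kappa_T^2\le C\log^3k.\tag{5}$$

The recursion also gives

$$\epsilon_1p_0=\delta',\qquad\epsilon_{t+1}\,p_t\ge\delta'\kappa_t^2/p_{t-1}\quad(1\le t<T).\tag{6}$$

### B.2 Step 2: The Geometry of Successive Estimates

Work under the planted law. To absorb the noise, let

$$\tilde s=(s,\sigma_k\sqrt k)\in\mathbb R^{k+1},\qquad\widetilde H(\gamma)=\gamma\tilde s+\widetilde{\mathsf W}(\gamma).$$

Here $\widetilde{\mathsf W}$ is a standard Brownian motion in $\mathbb R^{k+1}$ independent of $s$, and $h$ consists of the first $k$ coordinates of $\widetilde H(\gamma^*)$. The algorithm samples the first $k$ coordinates of each $\widetilde H(\gamma_t)$ from the Brownian bridge to $h$. The last coordinate appears only in the analysis.

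Let $m_t$ have coordinates $\mu(\gamma_t,\widetilde H_\ell(\gamma_t))$ for $\ell\le k$ and last coordinate zero. In particular $m_0=0$. Define

$$R_t=\mathrm{span}(m_1,\dots,m_t),\qquad F_t=R_t+\mathrm{span}(\tilde s).$$

Given the past, $m_t$ has a density on $\mathbb R^k$, so $\dim R_t=t$ almost surely. Since $\sigma_k>0$, we have $\dim F_t=t+1$.

Let $n_1,\dots,n_T$ be the Gram–Schmidt basis of $m_1,\dots,m_T$, which the algorithm can compute. Let $r_t$ be the component of $\tilde s$ orthogonal to $R_t$, and let $\hat r_t=r_t/\|r_t\|$. Then $F_t=R_t\oplus\mathrm{span}(r_t)$ is an orthogonal decomposition.

**Lemma B.1.** *W.h.p., $\langle\tilde s,n_t\rangle^2=(1+o(1))\,k\kappa_t^2$ for $1\le t\le T$, and $\|r_t\|^2=(1+o(1))\,kp_t$ for $0\le t\le T$.*

*Proof.* Let $D_t=(m_t-m_{t-1})/\kappa_t$. The tuples $(s_\ell,D_{1\ell},\dots,D_{T\ell})$ are i.i.d. over $\ell\le k$. The martingale property gives

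$$\mathbb E[D_{t\ell}D_{j\ell}]=\mathbf 1\{t=j\},\qquad\mathbb E[s_\ell D_{t\ell}]=\kappa_t.$$

Because $\mu$ is Lipschitz and $\kappa_t^2=\Theta(\epsilon_t)$, the $D_{t\ell}$ are uniformly sub-Gaussian. By Bernstein's inequality and a union bound over $O(T^2)$ pairs, w.h.p. all the averages $\langle D_t,D_j\rangle/k$ and $\langle\tilde s,D_t\rangle/k$ are within $\sqrt{\log k/k}$ of their means.

On this event, the Gram matrix of the $D_t/\sqrt k$ is within $o(1)$ of the identity in operator norm. The projection of $D_t$ onto $R_{t-1}$ is therefore $\sum_{j<t}\beta_jD_j$ with

$$\|\beta\|_2=O\big(\sqrt{T\log k/k}\big)=O\big(\log k/\sqrt k\big).$$

Since $\sum_j\kappa_j^2\le p_0$, the vector $(\langle\tilde s,D_j\rangle)_j$ has norm $O(k)$. So $D_t-\sum_{j<t}\beta_jD_j$ has norm $(1+o(1))\sqrt k$, and its inner product with $\tilde s$ is $k\kappa_t+O(\sqrt k\log k)$. By (5), the error term is $o(k\kappa_t)$. This proves the first claim.

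The second follows from $\|r_t\|^2=\|\tilde s\|^2-\sum_{j\le t}\langle\tilde s,n_j\rangle^2$ and $\|\tilde s\|^2=(1+o(1))kp_0$. ∎

Let $u_0=\tilde s/\|\tilde s\|$. For $t\ge1$, let $u_t$ be a unit vector in $F_t$ orthogonal to $F_{t-1}$. Choose its sign so that $\theta_t:=\langle u_t,\hat r_t\rangle\ge0$, and note that $\theta_0=1$. Let $\Pi_t$ be the projection onto $F_t^\perp=\mathrm{span}(u_0,\dots,u_t)^\perp$.

The vector $r_t$ lies in $F_t$ and is orthogonal to $R_{t-1}$. It therefore lies in the plane with orthonormal basis $\hat r_{t-1},u_t$. Since $\langle r_t,r_{t-1}\rangle=\|r_t\|^2$, Lemma B.1 gives, w.h.p.,

$$\theta_t^2=1-\frac{\|r_t\|^2}{\|r_{t-1}\|^2}=\frac{\langle\tilde s,n_t\rangle^2}{\|r_{t-1}\|^2}=(1+o(1))\frac{\kappa_t^2}{p_{t-1}}\qquad(1\le t\le T).\tag{7}$$

### B.3 Step 3: Assembling an Exactly Gaussian Matrix

**Lemma B.2 (Adaptive triangular form).** *Let $(\mathcal F_t)$ be a filtration. Let $u_0,\dots,u_T$ be orthonormal, with $u_t$ measurable with respect to $\mathcal F_t$, and let $\Pi_t$ project onto $\mathrm{span}(u_0,\dots,u_t)^\perp$. Suppose that:*

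1. *$a_t=\chi_tu_t+g_t$ is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the variables $\chi_t$ and $g_t$ are independent, $\chi_t$ has the chi distribution with $d-t$ degrees of freedom, and $g_t\sim\mathcal N(0,\Pi_t)$.*
2. *Given $\mathcal F_{T+1}$, the matrix $G$ has $d-T-1$ independent $\mathcal N(0,\Pi_T)$ rows.*

*If $Q$ is an independent Haar orthogonal matrix, then $Q\,[a_0;\dots;a_T;G]$ has i.i.d. standard Gaussian entries and is independent of $\mathcal F_0$.*

*Proof.* Let the $Q_t$ be independent Haar matrices of size $d-t$, and set $\Pi_{-1}=I$. We show by downward induction that, given $\mathcal F_t$, the matrix $X_t=Q_t[a_t;\dots;a_T;G]$ has independent $\mathcal N(0,\Pi_{t-1})$ rows. For $t=T+1$ this follows from hypothesis 2.

Assume the claim for $t+1$. The law of $X_{t+1}$ given $\mathcal F_{t+1}$ depends only on $\Pi_t$, which is $\mathcal F_t$-measurable. So $X_{t+1}$ is independent of $a_t$ given $\mathcal F_t$.

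By invariance of Haar measure, $X_t$ has the same conditional law as

$$Q_t[a_t;X_{t+1}]=\chi_t(Q_te_1)u_t^\top+Q_t[g_t;X_{t+1}].$$

The last term has independent $\mathcal N(0,\Pi_t)$ rows and is independent of $(Q_t,\chi_t)$. The vector $\chi_tQ_te_1$ is standard Gaussian. Since $\Pi_{t-1}=u_tu_t^\top+\Pi_t$, the claim holds for $t$. ∎

We now construct rows that satisfy the lemma.

**The exceptional rows.** Draw independent chi variables $\chi_t$ with $d-t$ degrees of freedom, and independent standard Gaussian vectors $Z_t\in\mathbb R^{k+1}$, for $0\le t\le T$. For $t<T$, put

$$J_t=\big(\widetilde H(\gamma_{t+1})-\widetilde H(\gamma_t)\big)/\sqrt{\epsilon_{t+1}}.$$

No increment is left for $t=T$. Instead, draw $N=\lceil\exp(C_1\log^3k)\rceil$ fresh standard Gaussian vectors. Let $J_T$ be the one having the largest inner product with $\hat r_T$.

Define

$$Y_t=\cos\varphi_t\,J_t+\sin\varphi_t\,Z_t,\qquad a_t=\chi_tu_t+\Pi_tY_t,$$

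where $\varphi_t$ is the smallest angle in $[0,2\pi)$ for which

$$\langle Y_t,\hat r_t\rangle=\chi_t\theta_t.\tag{8}$$

If there is no such angle, set $\varphi_t=0$.

For $t\le T$, let $\mathcal F_t$ be generated by $s$, the path $\widetilde H$ up to time $\gamma_t$, and $(\chi_j,Z_j)_{j<t}$. Let $\mathcal F_{T+1}$ also contain $\chi_T$, $Z_T$ and the $N$ fresh vectors.

Given $\mathcal F_t$, the angle $\varphi_t$ and the choice of $J_T$ depend only on $\chi_t$ and on Gaussian components along $\hat r_t$. The projection $\Pi_t$ annihilates both $\hat r_t$ and the drift $\tilde s$. Hence $\Pi_tJ_t$ and $\Pi_tZ_t$ are independent $\mathcal N(0,\Pi_t)$ vectors, independent of $(\varphi_t,\chi_t)$. So $\Pi_tY_t\sim\mathcal N(0,\Pi_t)$ independently of $\chi_t$. Hypothesis 1 holds whether or not (8) is solvable.

**Lemma B.3.** *If $C_1$ is large enough, then w.h.p. $a_t-Y_t\in R_t$ for all $0\le t\le T$.*

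*Proof.* We always have $a_t-Y_t\in F_t$ and $\langle a_t,\hat r_t\rangle=\chi_t\theta_t$. So the conclusion holds whenever (8) is solvable. A sufficient condition for this is $\langle J_t,\hat r_t\rangle\ge\chi_t\theta_t$.

Put $L_0=k$ and $L_t=k\kappa_t^2/p_{t-1}$ for $t\ge1$. W.h.p., $\chi_t^2=(1+o(1))\delta k$ for all $t$. By (7),

$$\chi_t\theta_t=(1+o(1))\sqrt{\delta L_t}.$$

For $t<T$, the quantity $\langle J_t,\hat r_t\rangle$ equals $\sqrt{\epsilon_{t+1}}\,\|r_t\|$ plus a standard Gaussian. By (6) and Lemma B.1, w.h.p.

$$\langle J_t,\hat r_t\rangle\ge(1-o(1))\sqrt{\delta'L_t}-\log k\qquad\text{for all }t<T.$$

This exceeds $\chi_t\theta_t$, because $\delta'>\delta$ and $L_t\ge c\log^3k$.

For $t=T$, (5) gives $\chi_T\theta_T=O(\log^{3/2}k)$. The maximum of $N$ standard Gaussians is w.h.p. at least $\sqrt{\log N}$, which is larger when $C_1$ is large. ∎

**The remaining rows.** Let $\tilde\zeta=\tilde s-m_T=(\zeta,\sigma_k\sqrt k)$, which lies in $F_T$. Given $\mathcal F_{T+1}$, let $\widetilde B$ have $d$ independent rows that are standard Gaussian on $\tilde\zeta^\perp$. Its first $k$ columns have exactly the planted law of Definition 3.2. We identify them with the $d$ observed rows.

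Each $m_t$ has last coordinate zero, so the algorithm can compute $\widetilde B[m_1,\dots,m_T]$. As a function of this $d\times T$ matrix, it chooses a matrix $O$ with $d-T-1$ orthonormal rows such that $O\widetilde B[m_1,\dots,m_T]=0$. Put $G=O\widetilde B$.

The matrix $G$ annihilates $R_T$ and $\tilde\zeta$, which together span $F_T$. Hence $G=O\widetilde B\Pi_T$. Given $\mathcal F_{T+1}$, the matrix $\widetilde B\Pi_T$ has independent $\mathcal N(0,\Pi_T)$ rows. It is independent of $\widetilde B(I-\Pi_T)$, which determines $O$. So hypothesis 2 holds.

By Lemma B.2, the matrix

$$[A\mid\xi]:=Q\,[a_0;\dots;a_T;G]\tag{9}$$

is standard Gaussian and independent of $s$. Among the rows $a_0,\dots,a_T$ and those of $G$, only $a_0$ is not orthogonal to $\tilde s$. Therefore

$$b:=As+\sigma_k\sqrt k\,\xi=\chi_0\|\tilde s\|\,Qe_1.\tag{10}$$

The triple $(s,A,b)$ has **exactly** the law of the regression model.

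### B.4 Step 4: Enumerating What Depends on the Signal

The algorithm draws or computes the following without knowing $s$:

- the matrix $Q$ and the vectors $n_j$;
- the first $k$ columns of $G$;
- the first $k$ coordinates of the $Z_t$, of the $J_t$ for $t<T$, and of the $N$ candidates for $J_T$.

By Lemma B.3, w.h.p. there are scalars $c_{tj}$ such that

$$a_t=\cos\varphi_t\,J_t+\sin\varphi_t\,Z_t+\sum_{j\le t}c_{tj}n_j\qquad(0\le t\le T).\tag{11}$$

By (9)–(11), the only further inputs needed to form $(A,b)$ are the index of $J_T$ and $O(T^2)$ real numbers. These are the $\varphi_t$, the $c_{tj}$, and $\chi_0\|\tilde s\|$. W.h.p. all $\|J_t\|$, $\|Z_t\|$ and $\chi_t$ are $O(\sqrt k)$. On that event, the real numbers lie in $[-k^2,k^2]$, and $(A,b)$ is a $\mathrm{poly}(k)$-Lipschitz function of them.

The algorithm tries every index and every point of a grid of mesh $k^{-C_3}$ in this box. For each choice it forms $(A,b)$, adds independent $\mathcal N(0,k^{-2C_2})$ noise to every entry, and lists the result. The list size and the running time are

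$$N\cdot k^{O(T^2)}=\exp(O(\log^3k)).$$

It remains to choose $C_2$ and $C_3$. Given $s$, the rows of the true $[A\mid b]$ are independent Gaussians with covariance $\Sigma$, where

$$\Sigma^{-1}=\begin{pmatrix}I_k&0\\0&0\end{pmatrix}+\frac1{\sigma_k^2k}\begin{pmatrix}s\\-1\end{pmatrix}\begin{pmatrix}s\\-1\end{pmatrix}^{\!\top}.$$

Since $\sigma_k\ge k^{-C}$, we have $\|\Sigma^{-1}\|_F\le\mathrm{poly}(k)$. Adding the noise to the true instance changes its law by $O(\sqrt d\,k^{-2C_2}\|\Sigma^{-1}\|_F)$ in total variation. This is $o(1)$ for large $C_2$.

Let $\iota$ be the list entry with the correct index and the grid point nearest to the true parameters. It does not depend on the added noise. For large $C_3$, this entry before noise is w.h.p. within $k^{-C_2-1}$ of the true instance in Euclidean norm. Conditionally on everything except the noise, the two noisy instances are then within total variation distance $1/k$. This proves Theorem 3.5. ∎

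### B.5 From Estimation to Testing (Proof of Theorem 3.6)

Apply Theorem 3.5 with $\gamma^*$ so close to $\gamma_\delta$ that both $\mathrm{mmse}(\gamma)$ and $2\Phi(\sqrt\gamma)$ change by at most $\varepsilon/2$ between them. Write $m=\mu(\gamma^*,h)$, so that $\zeta=s-m$.

Run the estimator on every listed pair, stopping each run after time $\mathcal T$. Under the planted law, with probability at least $P_k-o(1)$, some output $\hat s$ has the stated guarantee. We convert each output into a direction $z$.

*Guarantee 1.* Take $z=\hat s-m$. W.h.p. $\|\zeta\|^2=k(\mathrm{mmse}(\gamma^*)+o(1))$. For a successful output, $z\ne0$ and

$$\frac{\langle z,\zeta\rangle^2}{\|z\|^2}\ge2\langle z,\zeta\rangle-\|z\|^2=\|\zeta\|^2-\|\hat s-s\|^2\ge\frac{\varepsilon k}3 .$$

*Guarantee 2.* Take $z=\hat s$. Here $\mathbb E|m_\ell|=\mathbb E[S\,\mathrm{sign}\,H(\gamma^*)]=2\Phi(\sqrt{\gamma^*})-1$. So w.h.p. a successful output has $\|z\|^2\le k$ and

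$$\langle z,\zeta\rangle\ge\langle\hat s,s\rangle-\|m\|_1\ge\varepsilon k/3 .$$

Discard zero vectors and normalize the rest. In either case there is a constant $c_0>0$ such that, with probability at least $P_k-o(1)$, some unit vector $z$ in the list satisfies

$$\langle z,\zeta\rangle^2\ge c_0\,(\|\zeta\|^2+\sigma_k^2k).$$

Let $B'$ consist of the $n=\lfloor\delta'k\rfloor-d=\Theta(k)$ unused rows. Given $(s,h)$, they are independent of the list. The test accepts if $\|B'z\|^2\le(1-c_0/2)\,n$ for some listed $z$.

Under the planted law, the correlated vector makes $\|B'z\|^2$ at most $1-c_0$ times a chi-squared variable with $n$ degrees of freedom. The test then accepts w.h.p. Under the null law, each $\|B'z\|^2$ is exactly such a chi-squared variable. By a union bound, the test accepts with probability at most $\exp(O(\log^3k)-\Omega(k))$. ∎

### B.6 From Regression to Networks (Proof of Theorem 3.7)

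Suppose that a learner with $n\le\mathrm{poly}(d)$ samples has the stated success. Take $\pi$ uniform on $\{\pm1\}$, $\delta=1/\alpha$ and $\sigma_k=k^{-C}$. Choose $C$ so that $nk\sigma_k^2/\tau^2\to0$.

Given a regression instance $(A,b)$, let $v_\ell$ be the columns of $A/\sqrt d$. The unknown vectors $w_\ell=s_\ell v_\ell$ are independent $\mathcal N(0,I_d/d)$. Give the learner Gaussian inputs with labels

$$\frac12\sum_\ell|v_\ell^\top x|+\frac{b^\top x}{2\sqrt d}+\tau g=f_W(x)+\frac{\sigma_k\sqrt k}{2\sqrt d}\,\xi^\top x+\tau g,$$

where the equality is (1). Given $(A,s,\xi)$, the Kullback–Leibler divergence between these $n$ samples and true samples is $n\sigma_k^2k\|\xi\|^2/(8d\tau^2)$. Its expectation tends to zero. By Pinsker's inequality, the learner still succeeds w.h.p.

Let $I_\ell^\pm$ indicate that some output lies within $1/4$ of $\pm v_\ell$, and set $\hat s_\ell=I_\ell^+-I_\ell^-$. By (4), each output is that close to at most one of the $2k$ vectors $\pm v_\ell$. Hence $\sum_\ell(I_\ell^++I_\ell^-)\le k$. The number of weights found is

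$$\frac12\sum_\ell\big(I_\ell^++I_\ell^-+\hat s_\ell s_\ell\big)\le\frac{k+\langle\hat s,s\rangle}2 .$$

So $\hat s$ has guarantee 2 of Theorem 3.6 w.h.p., which contradicts Conjecture 3.3. ∎

### B.7 The Low-Degree Bound (Proof of Proposition 3.4)

Put $n=\lfloor\delta'k\rfloor$, $D=\lfloor ck\rfloor$, $p=\sigma^2+\mathrm{mmse}(\gamma)$ and $\omega=\zeta/(\|\zeta\|^2+\sigma_k^2k)^{1/2}$. A planted row $X$ satisfies

$$\mathbb E\big[e^{\langle t,X\rangle-\|t\|^2/2}\mid s,h\big]=e^{-\langle t,\omega\rangle^2/2}.$$

This is the generating function of its Hermite moments. The normalized Hermite moment tensor of order $2j$ is therefore $(-1)^j\frac{\sqrt{(2j)!}}{2^jj!}\,\omega^{\otimes2j}$, and the odd ones vanish.

For two spikes with overlap $\varrho=\langle\omega,\omega'\rangle$, the inner products of these tensors are the terms of the series for $(1-\varrho^2)^{-1/2}$. For $n$ independent rows, they are the terms of $(1-\varrho^2)^{-n/2}$. Expand $F$ in Hermite polynomials conditionally on $h$ and apply Cauchy–Schwarz. This gives

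$$\frac{(\mathbb E_{\rm planted}F)^2}{\mathbb E_{\rm null}F^2}\le\mathbb E\sum_{j\le D/2}\binom{n/2+j-1}{j}\varrho^{2j}\le\mathbb E\sum_{j\le D}\frac{\big((n/2+D)\varrho^2\big)^j}{j!},\tag{12}$$

where $\zeta$ and $\zeta'$ are independent given $h$.

The overlap $X_k=\langle\zeta,\zeta'\rangle$ is a sum of $k$ bounded i.i.d. variables with mean zero and variance $q=q(\gamma)$. Fix a small $\eta>0$. Let $\mathcal E$ be the event that $|X_k|\le\eta k$ and that both $\|\zeta\|^2+\sigma_k^2k$ and $\|\zeta'\|^2+\sigma_k^2k$ are at least $(1-\eta)pk$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le e^{-c_\eta k}$.

Since $|\varrho|\le1$, the event $\mathcal E^c$ contributes at most $e^{-c_\eta k}\,(e(n/2+D)/D)^D$ to (12). This is $o(1)$ when $c$ is small enough in terms of $\eta$.

On $\mathcal E$, the sum is at most $\exp(aX_k^2/k)$ with $a=(\delta'/2+c)/((1-\eta)p)^2$. Bernstein's inequality gives

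$$\mathbb P(|X_k|\ge t)\le2\exp\Big(-\frac{t^2}{2k(q+O(\eta))}\Big)\qquad(0\le t\le\eta k).$$

Because $\delta'q<p^2$, we have $2a(q+O(\eta))<1$ for small $\eta$ and $c$. Integrating the tail bounds the contribution of $\mathcal E$ by a constant. ∎

## C PROOFS FOR TRACTABILITY (THEOREM 4.1)

Apply Lemma A.1 with $\eta=\min(\varepsilon,d^{-C})$ for a large constant $C$.

**Message passing.** First run Step 2 on the exact input $(U,Us)$. The vector $Us=\sum_\ell w_\ell$ does not depend on $s$. The iteration commutes with sign changes and permutations of the columns. Its accuracy is therefore the same for every $s$, and we may take $s$ uniform and independent of $W$. Then $U$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $s$.

The state evolution theorem (Bayati & Montanari, 2011, Theorem 1) now applies. For each fixed $t\ge1$, it states that the empirical law of the pairs $(\hat s_\ell^t,s_\ell)$ converges almost surely to the law of $(\tanh H(\gamma_t),S)$.

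For fixed $t$, the iterate $\hat s^t$ is a $\mathrm{poly}(d)$-Lipschitz function of the input on polynomially bounded sets. For large $C$, the same limit therefore holds on the input $(\widehat U,\hat b)$. The limit law has no atom at zero, so the fraction of correct signs converges in probability to $\Phi(\sqrt{\gamma_t})$.

The sequence $\gamma_t$ increases to the smallest solution of $\gamma\,\mathrm{mmse}(\gamma)=1/\alpha$, or to infinity if there is none. If that solution is smaller than $\gamma_{1/\alpha}$, it is a local maximum of $\gamma\,\mathrm{mmse}(\gamma)$. A real function takes only countably many values at its local maxima. This proves the second assertion of the theorem.

**Clean-up.** If $\alpha<\alpha_\star$, there is no solution and $\gamma_t\to\infty$. For any fixed $\vartheta>0$, a constant number of rounds therefore makes $s-\bar s$ w.h.p. $\vartheta k$-sparse.

We use the stable recovery theorem of Candès et al. (2006). Suppose that a matrix has restricted isometry constant at most $1/4$ at order $4K$. Then every $K$-sparse vector measured with error at most $\lambda$ is recovered to error $O(\lambda)$ by $\ell_1$ minimization with residual tolerance $\lambda$.

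For small $\vartheta=\vartheta(\alpha)$ and $K=\lceil\vartheta k\rceil$, the Gaussian matrix $W$ w.h.p. has restricted isometry constant at most $1/5$ at order $4K$. Column signs and permutations do not affect this constant, so $\widehat U$ meets the hypothesis. Also $\|\widehat Us-\hat b\|\le(\sqrt k+1)\eta\le1/d$.

Step 3 therefore returns $z$ with $\|\bar s+z-s\|=O(1/d)$. Every sign is correct, and every output vector is within $\eta\le\varepsilon$ of its weight. ∎
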